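\documentclass[compsoc,conference,a4paper,10pt,times]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[T1]{fontenc}
\usepackage{booktabs}
\usepackage{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbf{E}}
\newcommand{\calx}{\mathcal{X}}
\newcommand{\call}{\mathcal{L}}
\newcommand{\cald}{\mathcal{D}}
\newcommand{\calh}{\mathcal{H}}
\newcommand{\calp}{\mathcal{P}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Maximum likelihood reconstruction under free-will privacy at the cost of linear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
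\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
When users choose their own local privacy mechanisms, the distribution of their sensitive data can be estimated by maximum likelihood. ElSalamouny and Palamidessi showed that the generalized iterative Bayesian update yields this estimate in the limit. However, it can need order $1/\delta$ passes over the reports to bring the normalized log-likelihood within $\delta$ of its maximum. We give a randomized algorithm that reaches and certifies this accuracy for arbitrary known mechanisms on $k$ secrets. It makes polylogarithmically many passes and solves polylogarithmically many linear programs of size $\tO(k)$. If $G$ is the $k\times m$ matrix of conditional probabilities of the $m$ distinct reports, with $\nnz(G)$ nonzero entries, we obtain an expected cost of $\tO(\min\{\nnz(G)+k^{2.38},\,km+m^{2.5}\})$ operations on real numbers. Here $\tO$ hides only powers of $\log(mk/\delta)$, and nothing is assumed about rank, conditioning or privacy levels. Conversely, linear programming reduces to this estimation problem under a single locally differentially private mechanism. Hence, for every $c\ge2$, the cost $\tO(\nnz(G)+k^c)$ is attainable if and only if linear programs of size $N$ can be solved to high accuracy in $N^c$ operations, up to logarithmic factors.
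\end{abstract}

\section{Introduction}

A service that collects sensitive data under local privacy sees only the noisy reports that the users produce on their own devices. From these reports it has to reconstruct the distribution of the secret values. A standard tool for this task is the iterative Bayesian update \cite{AA01}, an expectation--maximization procedure whose target is the maximum likelihood estimate (MLE).

ElSalamouny and Palamidessi \cite{EP22} studied the \emph{free-will} setting, where the mechanism may change from one user to another. They reorganized the generalized iterative Bayesian update (GIBU) of \cite{EP20} by grouping equal reports from equal mechanisms, and their main theorem states that the resulting algorithm returns an MLE. This result has two limitations. First, it concerns the limit of the iteration (see the discussion in \cite{EP26}). With $k$ secrets, the error in normalized log-likelihood after $t$ iterations from the uniform distribution is at most $(\ln k)/t$ \cite{Iusem92,CL26}, and order $1/\delta$ iterations can be necessary for error $\delta$. Second, each iteration reads all the $m$ distinct reports. When users tune their own privacy levels, or use a mechanism with many observables such as \textsc{Rappor} \cite{EPK14}, $m$ can equal the number of users.

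For a single randomized response mechanism, the authors of \cite{Pinzon26} avoid both limitations through an explicit formula for the MLE. For general mechanisms, the methods that we know fall into two groups. First-order methods, such as the stochastic method of \cite{TCL24} and the methods of \cite{CMP22} for the dual problem of proportional fairness, have cost bounds polynomial in $1/\delta$. General convex solvers have costs logarithmic in $1/\delta$, but their bounds contain a polynomial overhead in the dimensions. Cutting plane methods \cite{JLSW20} read the data about $k$ times, and path following with a barrier on the $k$ coordinates \cite{NN94} reads them about $\sqrt k$ times. The method of \cite{LSZ19} is more than quadratic in $m$, and the bound of \cite{LPTWY25} is nearly linear for dense data once $m\ge k^{10}$.

In this paper we obtain high accuracy with only polylogarithmically many readings of the data, for every mixture of mechanisms. The remaining work consists of linear programs whose size is nearly linear in $k$. Table~\ref{tab:costs} compares the bounds, and Table~\ref{tab:notations} lists our notation. For example, for dense data with $m=k^2$, our cost is the input size $k^3$ up to logarithmic factors, whereas the bounds of the general solvers above are at least $k^{3.5}$. To our knowledge, no bound of the form $\tO(\nnz(G)+k^{2.38})$ was known for this problem at high accuracy.

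\begin{table*}[t]
\centering
\caption{Cost of error $\delta$ in normalized log-likelihood, up to powers of $\log(mk/\delta)$}
\label{tab:costs}
\begin{tabular}{l|l}
\toprule
Method & Operations\\
\midrule
GIBU \cite{EP22}, with the rate of \cite{Iusem92} & $\nnz(G)/\delta$\\
Stochastic dual averaging \cite{TCL24} (expected error) & $k^2/\delta^2$\\
General cutting plane method \cite{JLSW20} & $k\nnz(G)+k^3$\\
General interior point method \cite{LSZ19} & $(m+k)^{2.38}$\\
General interior point method for tall data \cite{LPTWY25} & $mk+k^6\sqrt m$\\
\midrule
This paper (Theorem~\ref{thm:main}, expected cost) & $\min\{\nnz(G)+k^{2.38},\ km+m^{2.5}\}$\\
\bottomrule
\end{tabular}
\end{table*}

\begin{table}[t]
\centering
\caption{Notations}
\label{tab:notations}
\begin{tabular}{ll}
\toprule
$\calx$, $k$ & the set of secrets and its size\\
$n$, $m$ & numbers of users and of distinct reports\\
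$q_j$ & fraction of the users who sent report $j$\\
$G_{xj}$ & probability of report $j$ given secret $x$\\
$\nnz(G)$ & number of nonzero entries of $G$\\
$\call$, $\call^*$ & normalized log-likelihood and its maximum\\
$g_x(\phi)$ & factor by which GIBU multiplies $\phi_x$\\
\midrule
$\delta$, $\ell$ & the accuracy, and $\ln(8mk/\delta)$\\
$\cald$ & distributions with all entries at least $\delta/(8k)$\\
$\Phi_t$ & power likelihood of round $t$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item We reduce the computation of the MLE to a short sequence of problems in which the logarithm is replaced by a power close to $1$. This sequence converges geometrically, at a rate that does not depend on the mechanisms. This reduction is the main new step.

\item We show that each of these problems can be solved to high accuracy by repeatedly sampling $\tO(k)$ reports. Here we adapt the sparsification technique of \cite{JLLS24}.

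\item For arbitrary known mechanisms on a finite alphabet, we obtain an algorithm with the cost in Table~\ref{tab:costs}. Its output always carries a certificate of accuracy. The same cost, with $\log n$ among the logarithmic factors, suffices to match the probability that the MLE assigns to every observed report within any inverse polynomial relative error.

\item We reduce linear programming to the computation of the MLE. It follows that the two problems have the same best exponent.
\end{itemize}
The proofs are given in the appendices.

\section{Preliminaries}

\subsection{Cost model}
We count operations on real numbers. An arithmetic operation, a comparison, an evaluation of $\exp$ or $\ln$, and the drawing of a uniform random number each cost one unit. For an instance with $k\ge2$ secrets, $m$ reports and accuracy $\delta\in(0,1]$, we put $\ell=\ln(8mk/\delta)$. The notation $\tO$ hides a factor $\ell^{O(1)}$, and a quantity is \emph{polynomially bounded} if its magnitude is $e^{O(\ell)}$. All implied constants are absolute. We write $\|\cdot\|$ for the Euclidean norm and $\|y\|_M^2=y^\top My$.

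\subsection{Linear programs}
An instance of $\LP(N,\nu)$, where $0<\nu\le1/2$, consists of $B\in[-1,1]^{N\times N}$ and $b,c\in[-1,1]^N$ such that the set $\{y\in[0,1]^N: yB\le b\}$ is nonempty. Let $\mathrm{OPT}$ be the maximum of $\ip cy$ on this set. The task is to find $y\in[0,1]^N$ with
\[
yB\le b+\nu\mathbf 1,\qquad \ip cy\ge\mathrm{OPT}-\nu .
\]
A \emph{small program} is an instance with $N=\tO(k)$ and $1/\nu$ polynomially bounded. By rescaling, this covers every feasible linear program with $\tO(k)$ variables and constraints whose coefficients, variable ranges and inverse accuracy are polynomially bounded. We use the following two results, the first with the known bounds on fast matrix multiplication.

\begin{fact}[\cite{CLS19,Brand20}]\label{fact:square}
$\LP(N,\nu)$ can be solved deterministically in $N^{2.38}\polylog(N/\nu)$ operations.
\end{fact}

\begin{fact}[\cite{BLL21}]\label{fact:tall}
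Consider a feasible linear program with $N$ variables, each confined to an interval of length at least $1/W$, and $N'\le N$ equality constraints, with all data bounded by $W$ in magnitude. In $(NN'+N'^{2.5})\polylog(NW/\nu)$ operations one can find, with probability at least $2/3$, a point in the intervals that has additive error at most $\nu$ in the objective and in every equality.
\end{fact}

\subsection{Random projections}
Let $\zeta'\in(0,1/2)$ be a failure probability.

\begin{fact}[\cite{NN13,Cohen16}]\label{fact:ose}
There is a random matrix $S$ with $k\polylog(k/\zeta')$ rows and independent columns, each having $\polylog(k/\zeta')$ nonzero entries in $[-1,1]$, with the following property. For every fixed matrix $B$ with $k$ columns, with probability at least $1-\zeta'$,
\[
0.9\,B^\top B\preceq (SB)^\top SB\preceq1.1\,B^\top B .
\]
\end{fact}

\begin{fact}[\cite{Achlioptas03}]\label{fact:jl}
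A matrix with $r=O(\log(m/\zeta'))$ rows and independent uniform entries $\pm1/\sqrt r$ preserves the norms of $m$ fixed vectors up to factors in $[0.9,1.1]$, with probability at least $1-\zeta'$.
\end{fact}

\section{Local privacy model}
We use the model of \cite{EP22}. The secrets of $n$ users are independent samples from an unknown distribution on $\calx$. Each user passes the secret through a stochastic matrix $A$, known to the collector, and releases an observable $z$. We call the pair $(A,z)$ a \emph{report}.

Number the distinct reports $j=1,\dots,m$. For $j=(A,z)$, let $q_j\ge1/n$ be the fraction of users who sent it, and let $G_{xj}=A_{xz}$. The matrix $G$ is nonnegative and has no zero column. These are the only properties of $G$ that we use. The input is the list of the weights $q_j$ and the nonzero entries of the columns of $G$. A \emph{pass} reads this list once, column by column.

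The normalized log-likelihood of a distribution $\phi$ on $\calx$ and its partial derivatives are
\[
\call(\phi)=\sum_j q_j\ln(\phi G)_j,\quad
g_x(\phi)=\sum_j\frac{q_jG_{xj}}{(\phi G)_j}.
\]
An MLE is a distribution at which $\call$ attains its maximum $\call^*$. An iteration of GIBU replaces $\phi_x$ by $\phi_xg_x(\phi)$.

We call $\phi$ a \emph{$\delta$-MLE} if $\call(\phi)\ge\call^*-\delta$. We call it a \emph{certified $\delta$-MLE} if all entries of $\phi G$ are positive and
\begin{equation}\label{eq:cert}
\max_{x\in\calx}g_x(\phi)\le e^\delta .
\end{equation}
This condition can be checked in one pass. The next proposition describes what it guarantees. Its first assertion is classical \cite{Cover84}.

\begin{proposition}\label{prop:cert}
A certified $\delta$-MLE $\phi$ is a $\delta$-MLE. Moreover, for every MLE $\theta^*$,
\[
\sum_jq_j\ln^2\frac{(\theta^*G)_j}{(\phi G)_j}\le e^\delta-1 .
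\]
\end{proposition}

\section{Estimation by power likelihoods}
From now on we fix the parameters
\begin{gather*}
R=\frac{8k}\delta,\quad \Lambda=\ln R,\quad \eta=\frac1\Lambda,\quad
\xi=\Big(\frac{\eta\delta}{12R}\Big)^2,\\
T=\lceil\Lambda^2\rceil,\quad J=\lceil4\ln(4/\xi)\rceil,\quad \zeta=\frac1{2TJ}.
\end{gather*}
Note that $\eta\le1/2$ and $J=O(\Lambda)$. Let $\cald$ be the set of distributions on $\calx$ whose entries are all at least $1/R$. For $\phi,\psi\in\cald$ we have $\psi\le R\phi$ and $\phi\le R\psi$, so
\begin{equation}\label{eq:ratio}
1/R\le(\psi G)_j/(\phi G)_j\le R\quad\text{for all }j .
\end{equation}

Let $\theta^0=\bar\theta^0$ be uniform and let $r^0=\theta^0G$. In round $t\ge1$ we choose an approximate maximizer $\theta^t\in\cald$ of the \emph{power likelihood}
\begin{equation}\label{eq:power}
\Phi_t(\phi)=\sum_jq_j\bigg(\frac{(\phi G)_j}{r^{t-1}_j}\bigg)^{1-\eta}.
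\end{equation}
We then update a geometric and an arithmetic average:
\begin{align}
r^t_j&=(r^{t-1}_j)^{1-\eta}\,(\theta^tG)_j^{\eta},\label{eq:r}\\
\bar\theta^t&=(1-\eta)\,\bar\theta^{t-1}+\eta\,\theta^t.\label{eq:bar}
\end{align}
This scheme is in the spirit of nonquadratic multiplier methods \cite{Teboulle92}, with the numbers $1/r^t_j$ as multipliers. With this particular choice, the logarithm of the certificate contracts by the factor $1-\eta$ in each round, up to a small error, which gives the following result.

\begin{proposition}\label{prop:outer}
Suppose that $\max_\cald\Phi_t\le(1+\xi)\,\Phi_t(\theta^t)$ for $t=1,\dots,T$. Then $\bar\theta^T$ is a certified $\delta$-MLE.
\end{proposition}

\section{Estimation by sampling reports}
We now maximize one power likelihood, which we write as $\Phi(\phi)=\sum_jc_j(\phi G)_j^{1-\eta}$ with $c_j>0$. At each step we keep the linear part of $\Phi$ exact and estimate the remainder from a sample. This follows the iterative refinement method for $\ell_p$ regression \cite{AKPS19,JLLS24}.

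\subsection{The remainder of a power likelihood}
Fix the current point $\phi\in\cald$ and define
\[
a_j=\frac{G_{\cdot j}}{(\phi G)_j}\in[0,R]^k,\qquad
w_j=\frac{c_j(\phi G)_j^{1-\eta}}{\Phi(\phi)} .
\]
The weights $w_j$ sum to $1$. For $d\in\mathbb R^k$ put $u_j(d)=\ip{a_j}d$. If $d\in\cald-\phi$, then by \eqref{eq:ratio} the number $u_j(d)$ lies in $U=[1/R-1,R-1]$. For such $d$,
\begin{equation}\label{eq:local}
\Phi(\phi+d)=\Phi(\phi)\big(1+\eta(1-\eta)f(d)\big),
\end{equation}
where
\begin{align*}
f(d)&=\Lambda\sum_jw_ju_j(d)-\sum_jw_jh(u_j(d)),\\
h(u)&=\int_0^u\frac{1-(1+v)^{-\eta}}\eta\,dv .
\end{align*}
We measure the size of a step by
\[
\calh(d)=\sum_jw_jH(u_j(d)),\qquad H(u)=\frac{u^2}{1+|u|}.
\]

\begin{lemma}\label{lem:h}
For every $u\in U$,
\begin{equation}\label{eq:half}
h(u/2)\le h(u)/2-H(u)/24 .
\end{equation}
Moreover, there is an explicit convex piecewise linear function $\hat h$ with $O(\Lambda^2)$ pieces such that $\hat h(0)=0$ and, on $U$,
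\begin{align}
|h(u)-\hat h(u)|&\le(H(u)+\xi)/48,\label{eq:pl}\\
|\hat h'(u)|&\le6\Lambda\min\{|u|,1\}\quad\text{a.e.}\label{eq:slope}
\end{align}
\end{lemma}

Inequality \eqref{eq:half} is the reason for using power likelihoods. Sampling introduces an error proportional to $H$, and halving the step recovers a fixed fraction of $H$. The logarithm itself lacks this property. Its remainder is $u-\ln(1+u)$, and for large $u$ halving recovers only about $\frac12\ln u$, while $H(u)$ is about $u$.

\subsection{Sampling the remainder}
The next proposition adapts the sparsification theorem of \cite{JLLS24}, which builds on sampling by Lewis weights \cite{BLM89,CP15}. We include a full proof because we also need to control the passes and the memory.

\begin{proposition}\label{prop:sample}
Suppose that $w_j$ can be computed whenever report $j$ is read. There is a randomized procedure \textsc{Sample} that returns $\tilde w\in[0,1]^m$ with $\tO(k)$ nonzero entries such that, with probability at least $1-\zeta$, all $d\in\cald-\phi$ satisfy
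\begin{equation}\label{eq:sample}
\Big|\sum_j(\tilde w_j-w_j)\,\hat h(u_j(d))\Big|\le\frac{\calh(d)+\xi}{48}.
\end{equation}
It makes $O(\ell)$ passes and solves $\tO(1)$ small programs. Outside the solver it uses $\tO(\nnz(G)+k^2)$ operations and stores $\tO(k^2)$ numbers.
\end{proposition}

\subsection{The sampled step}
Given $\tilde w$, define
\[
\tilde f(d)=\Lambda\Big\langle\sum_jw_ja_j,\,d\Big\rangle-\sum_j\tilde w_j\hat h(u_j(d)).
\]
A \emph{sampled step} finds $\tilde d\in\cald-\phi$ that maximizes $\tilde f$ on this set up to the additive error $\xi/12$, and replaces $\phi$ by $\phi+\tilde d/2$.

\begin{proposition}\label{prop:inner}
Given the output of \textsc{Sample}, a sampled step can be carried out by solving one small program. If \eqref{eq:sample} holds in each of $J$ consecutive sampled steps, started anywhere in $\cald$, then the final point $\phi$ satisfies $\max_\cald\Phi\le(1+\xi)\Phi(\phi)$.
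\end{proposition}

\section{Sampled power update}
Algorithm~\ref{alg:main} combines the two preceding sections. It does not store the vector $r^{t-1}$. When report $j$ is read, the entry $r^{t-1}_j$ is recomputed from $\theta^0,\dots,\theta^{t-1}$ by \eqref{eq:r}.

\begin{algorithm}
\SetKwInOut{Input}{inputs}
\Input{$G$, $q$, and $\delta\in(0,1]$}
$\theta^0,\bar\theta^0\gets$ the uniform distribution on $\calx$\;
\Repeat{$\max_xg_x(\bar\theta^T)\le e^\delta$}{
 \For{$t=1,\dots,T$}{
  $\phi\gets\theta^0$\;
  \For{$i=1,\dots,J$}{
   $\tilde w\gets$ \textsc{Sample} for $\Phi_t$ at $\phi$\;
   update $\phi$ by a sampled step\;
  }
  $\theta^t\gets\phi$\;
  $\bar\theta^t\gets(1-\eta)\bar\theta^{t-1}+\eta\theta^t$\;
 }
}
\Return $\bar\theta^T$
\vspace{3mm}
\caption{The sampled power update.}
\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every input $(G,q)$ and every $\delta\in(0,1]$, Algorithm~\ref{alg:main} stops with probability $1$ and returns a certified $\delta$-MLE. In expectation it makes $O(\ell^4)$ passes, solves $\tO(1)$ small programs, and performs $\tO(\nnz(G)+k^2)$ other operations. Outside the solver it stores $\tO(k^2)$ numbers.

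Its expected total cost is $\tO(\nnz(G)+k^{2.38})$. A variant without sampling returns a certified $\delta$-MLE at the expected cost $\tO(km+m^{2.5})$.
\end{theorem}

In particular, the cost is nearly linear in the input size whenever $\nnz(G)\ge k^{2.38}$. If each of $n$ users has a different mechanism, the cost is still $\tO(nk+k^{2.38})$. Since very small values of $\delta$ are affordable, we can also approximate the MLE itself.

\begin{corollary}\label{cor:close}
Let $\gamma\in(0,1]$, and let $\hat\theta$ be the output for $\delta=\gamma^2/(2n)$. For every MLE $\theta^*$ and every report $j$,
\[
e^{-\gamma}\le(\hat\theta G)_j/(\theta^*G)_j\le e^\gamma .
\]
If $G$ has rank $k$, then also $\|\hat\theta-\theta^*\|\le\gamma\sqrt m/\sigma$, where $\sigma$ is the $k$-th singular value of $G$ after each column is scaled to have largest entry $1$.
\end{corollary}

Thus, in the full rank case, the cost of reaching a given distance from the MLE depends on $1/\sigma$ only through powers of its logarithm.

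\section{Evaluation of the cost}

\subsection{Comparison with GIBU}
GIBU has no comparable bound, even for two secrets. Let $\delta\le1/8$. Suppose that all users apply binary randomized response with privacy level $\epsilon=8\delta$, and that all of them report the first value. After $t$ iterations from the uniform distribution, GIBU gives the second secret the mass $p_t=1/(1+e^{\epsilon t})$. Its error in log-likelihood is
\[
-\ln\big(1-p_t(1-e^{-\epsilon})\big)\ge p_t\,\epsilon/2 .
\]
For $t\le1/(8\delta)$ we have $p_t>1/4$, so the error exceeds $\delta$. The dependence of Theorem~\ref{thm:main} on $\log(1/\delta)$ is therefore polynomial where that of GIBU is exponential.

\subsection{Comparison with linear programming}
The use of linear programming in Theorem~\ref{thm:main} reflects the difficulty of the problem.

\begin{theorem}\label{thm:converse}
An instance of $\LP(N,\nu)$ can be solved by computing $O(\log(N/\nu))$ $\delta$-MLEs, with $O(N^2)$ further operations for each. In each of these problems $k,m,n=O(N)$ and $1/\delta=(N/\nu)^{O(1)}$, and all users apply one mechanism that satisfies $(\ln3)$-local differential privacy.
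\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:converse} give the two directions of the following equivalence.

\begin{corollary}\label{cor:equiv}
Fix $c\ge2$, and consider randomized algorithms whose answers are always correct. A $\delta$-MLE can be computed for all inputs at the expected cost $\tO(\nnz(G)+k^c)$ if and only if $\LP(N,\nu)$ can be solved at the expected cost $N^c\polylog(N/\nu)$.
\end{corollary}

\section{Conclusion}
We have shown that, for any mixture of known mechanisms on a finite alphabet, a certified high-accuracy MLE costs no more than reading the reports and solving a linear program of the size of the alphabet, up to polylogarithmic factors. The exponent of the second term cannot be improved without improving that of linear programming.

These are worst-case bounds in real arithmetic. The logarithmic factors are large, and we have not tested the algorithm experimentally. For moderate accuracy, first-order methods may well remain preferable. Reducing these factors and finding a deterministic algorithm with the same cost are natural next questions.

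\appendices

\section{The certificate and the power likelihoods}

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
The uniform distribution has finite log-likelihood, so all entries of $\theta^*G$ are positive. Put $\rho_j=(\theta^*G)_j/(\phi G)_j$. By \eqref{eq:cert},
\[
\sum_jq_j\rho_j=\sum_x\theta^*_xg_x(\phi)\le e^\delta .
\]
Jensen's inequality gives $\call^*-\call(\phi)=\sum_jq_j\ln\rho_j\le\delta$. The derivative of $\call$ at $\theta^*$ in the direction $\phi-\theta^*$ is nonpositive, which means that $\sum_jq_j/\rho_j\le1$. Add the two bounds and use $\rho+1/\rho-2\ge\ln^2\rho$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:outer}]
Define
\[
\Gamma_t=\max_{\psi\in\cald}\sum_jq_j\frac{(\psi G)_j}{r^t_j}.
\]
Since $\psi\le k\theta^0$, we have $\Gamma_0\le k$. Fix $t\ge1$ and put $p=\theta^tG$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\Phi_t(\theta^t)\le\Big(\sum_jq_j\frac{p_j}{r^{t-1}_j}\Big)^{1-\eta}\le\Gamma_{t-1}^{1-\eta}.
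\end{equation}
By \eqref{eq:r}, $p_j/r^t_j=(p_j/r^{t-1}_j)^{1-\eta}$. Hence the numbers $w_j=q_jp_j/(r^t_j\Phi_t(\theta^t))$ sum to $1$. For $\psi\in\cald$ let $u_j=(\psi G)_j/p_j-1\in[-1,R]$ and $\bar u=\sum_jw_ju_j$. Then
\begin{equation}\label{eq:ubar}
\sum_jq_j\frac{(\psi G)_j}{r^t_j}=\Phi_t(\theta^t)(1+\bar u).
\end{equation}

We bound $\bar u$ using the approximate optimality of $\theta^t$. For $y\ge-1/2$ we have $\eta(1+y)^{-1-\eta}\le2$, so Taylor's formula gives
\[
(1+y)^{1-\eta}\ge1+(1-\eta)(y-y^2).
\]
Let $\lambda=\sqrt\xi/R\le1/2$. Applying the hypothesis to the point $\theta^t+\lambda(\psi-\theta^t)\in\cald$ yields
\begin{align*}
1+\xi&\ge\sum_jw_j(1+\lambda u_j)^{1-\eta}\\
&\ge1+(1-\eta)(\lambda\bar u-\lambda^2R^2).
\end{align*}
Thus $\bar u\le2\xi/\lambda+\lambda R^2=3R\sqrt\xi=\eta\delta/4$. With \eqref{eq:jensen} and \eqref{eq:ubar}, this shows that
\[
\ln\Gamma_t\le(1-\eta)\ln\Gamma_{t-1}+\eta\delta/4 .
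\]
Since $(1-\eta)^T\le1/R$, we get
\[
\ln\Gamma_T\le(\ln k)/R+\delta/4\le\delta/2 .
\]

The inequality between geometric and arithmetic means, applied to \eqref{eq:r} and \eqref{eq:bar}, shows by induction that $r^t\le\bar\theta^tG$. For each $x$ there is $\psi\in\cald$ with $\psi_x\ge1-k/R=1-\delta/8$. For this $\psi$,
\[
(1-\delta/8)\,g_x(\bar\theta^T)\le\sum_jq_j\frac{(\psi G)_j}{(\bar\theta^TG)_j}\le\Gamma_T\le e^{\delta/2}.
\]
As $1-\delta/8\ge e^{-\delta/2}$, condition \eqref{eq:cert} follows.
\end{proof}

\section{The sampled step}

\begin{proof}[Proof of Lemma~\ref{lem:h}]
We have $h(0)=h'(0)=0$ and $h''(u)=(1+u)^{-1-\eta}$. Since $R^\eta=e$,
\[
\frac1{e(1+u)}\le h''(u)\le\frac e{1+u}\qquad(u\in U).
\]
Between $0$ and $u$ the function $h''$ is therefore at least $1/(e(1+|u|))$. Strong convexity on this segment gives $h(u/2)\le h(u)/2-H(u)/(8e)$, which implies \eqref{eq:half}.

Put $K=6\Lambda$. The upper bound on $h''$ gives $|h'(u)|\le e|\ln(1+u)|$. This is at most $2e|u|$ for $|u|\le1/2$, and at most $e\Lambda$ on all of $U$. Hence $|h'(u)|\le K\min\{|u|,1\}$, and so $0\le h(u)\le2KH(u)$.

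Let $\alpha=1/(96K)$ and $\mu=\xi/(48R)$. Define $\hat h'(u)$ by rounding $h'(u)$ towards zero to the set
\[
\{0\}\cup\{\pm\mu(1+\alpha)^i:i=0,1,\dots\},
\]
and let $\hat h(u)=\int_0^u\hat h'$. The function $\hat h'$ is nondecreasing, satisfies \eqref{eq:slope}, and takes $O(\alpha^{-1}\ln(K/\mu))=O(\Lambda^2)$ values. Its jumps are found by inverting $h'$ in closed form. Finally, $|h'-\hat h'|\le\alpha|h'|+\mu$, and $h'(u)$ has the sign of $u$. Integration gives
\[
|h(u)-\hat h(u)|\le\alpha h(u)+\mu|u|\le\frac{H(u)+\xi}{48}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inner}]
Write $\hat h$ as the maximum of $O(\Lambda^2)$ affine functions. Take as variables the point $\psi=\phi+d\in\cald$ and one number $y_j\in[0,6\Lambda R]$ for each $j$ with $\tilde w_j\ne0$. Require $y_j$ to be at least each of the affine functions evaluated at $u_j(d)$, and replace $\hat h(u_j(d))$ by $y_j$ in $\tilde f$. This is a feasible linear program with $\tO(k)$ variables and constraints, and its optimum is $\max\tilde f$. Its coefficients and the Lipschitz constant of $\tilde f$ are polynomially bounded. If we solve it with accuracy $\nu$ and project $\psi$ onto the simplex $\cald$, the loss in $\tilde f$ is at most $e^{O(\ell)}\nu$. So one small program gives the error $\xi/12$.

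Now suppose that \eqref{eq:sample} holds. By \eqref{eq:pl} and \eqref{eq:half}, every $d\in\cald-\phi$ satisfies
\begin{align}
|\tilde f(d)-f(d)|&\le(\calh(d)+\xi)/24,\label{eq:close}\\
f(d/2)&\ge f(d)/2+\calh(d)/24 .\label{eq:gain}
\end{align}
Let $d^*$ maximize $f$ on $\cald-\phi$, and put $f^*=f(d^*)$. Since $f(d^*/2)\le f^*$, inequality \eqref{eq:gain} gives $\calh(d^*)\le12f^*$. Using \eqref{eq:close} at $d^*$ and at $\tilde d$,
\begin{align*}
f(\tilde d)&\ge f^*-\frac{\calh(d^*)+\calh(\tilde d)}{24}-\frac\xi6\\
&\ge\frac{f^*}2-\frac{\calh(\tilde d)}{24}-\frac\xi6 .
\end{align*}
Applying \eqref{eq:gain} at $\tilde d$ gives $f(\tilde d/2)\ge f^*/4-\xi/12$. Let $\Phi^*=\max_\cald\Phi$. By \eqref{eq:local} and $\eta(1-\eta)\le1/4$,
\[
\Phi^*-\Phi(\phi+\tilde d/2)\le\tfrac34\big(\Phi^*-\Phi(\phi)\big)+\tfrac\xi{48}\Phi^*.
\]
After $J$ steps the difference is at most $((3/4)^J+\xi/12)\Phi^*\le\xi\Phi^*/3$. The claim follows from $1/(1-\xi/3)\le1+\xi$.
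\end{proof}

\section{Proof of Proposition~\ref{prop:sample}}

The use of one system of weights per scale and the iterated covering come from \cite{JLLS24}. The counting argument in Step~4 is the perceptron argument of \cite{Zhang02}.

The function $H$ is even and convex, increases with $|u|$, and satisfies $H(2u)\le4H(u)$. Hence
\begin{equation}\label{eq:triangle}
H(u-v)\le2H(u)+2H(v).
\end{equation}
Let $\chi$ be either $\hat h$ or $H$, and let $K=6\Lambda$. In both cases $\chi(0)=0$ and $|\chi'(u)|\le K\min\{|u|,1\}$ almost everywhere on $U$. For $u,v\in U$ put $y=\max\{|u|,|v|\}$. Since $1+|u-v|\le2(1+y)$,
\[
\min\{y,1\}^2\le\frac{4H(y)}{1+y}\le\frac{8H(y)}{1+|u-v|}.
\]
It follows that
\begin{equation}\label{eq:lip}
(\chi(u)-\chi(v))^2\le8K^2H(u-v)\big(H(u)+H(v)\big).
\end{equation}

\medskip\noindent\emph{Step 1: the scales.}
Let $s_l=2^{1-l}kR^2$ for $l\ge0$. Let $L$ be the first index with $s_L\le\xi/(2m)$, so that $L=O(\ell)$. Put $\sigma^0_j=\|a_j\|$. For $l=1,\dots,L$ let
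\[
M_l=I+\frac1{s_l}\sum_j\frac{w_j\,a_ja_j^\top}{1+\sigma^{l-1}_j}.
\]
We compute a matrix $P_l$ with $\tO(1)$ rows such that, with probability at least $1-\zeta/(3L)$, the numbers $\sigma^l_j=\|P_la_j\|$ satisfy
\begin{equation}\label{eq:sigma}
\|a_j\|_{M_l^{-1}}\le\sigma^l_j\le2\|a_j\|_{M_l^{-1}}\quad\text{for all }j .
\end{equation}

To do so, take $\zeta'=\zeta/(6L)$. In one pass, apply the embedding of Fact~\ref{fact:ose} to the matrix whose rows are
\[
\Big(\frac{w_j}{s_l(1+\sigma^{l-1}_j)}\Big)^{1/2}a_j^\top ,
\]
and append the rows of $I$. The result $B$ has $\tO(k)$ rows. On success, $0.9M_l\preceq B^\top B\preceq1.1M_l$. Let $\Pi$ be an independent matrix as in Fact~\ref{fact:jl}, and let
\[
P=1.4\,\Pi B(B^\top B)^{-1}.
\]
We have $\|B(B^\top B)^{-1}a_j\|=\|a_j\|_{(B^\top B)^{-1}}$. If both projections succeed, all the ratios $\|Pa_j\|/\|a_j\|_{M_l^{-1}}$ therefore lie in $[1.1,1.7]$.

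Each row $p$ of $P$ is determined by the equations $p'=Bp$ and $B^\top p'=1.4B^\top v$, where $v$ is the corresponding row of $\Pi$. Whatever the random choices are, $B^\top B\succeq I$ and the entries of $B$ and $v$ are polynomially bounded. Hence the solution is polynomially bounded, and residuals of size $\nu$ cause an error of at most $e^{O(\ell)}\nu$ in $p$. Also $\|a_j\|\le e^{O(\ell)}\|a_j\|_{M_l^{-1}}$, because $M_l\preceq(1+kR^2/s_L)I$. Thus one small program per row gives a matrix $P_l$ with $\|(P_l-P)a_j\|\le0.1\|a_j\|_{M_l^{-1}}$ for all $j$. This yields \eqref{eq:sigma}.

We use fresh randomness for each $l$. With probability at least $1-\zeta/3$, \eqref{eq:sigma} holds for all $l$. In the analysis below we condition on such an outcome.

\medskip\noindent\emph{Step 2: the total weight.}
We claim that $\sigma^{l-1}_j\le8\sigma^l_j$ for all $j$ and $1\le l\le L$. For $l=1$ this follows from $M_1\preceq2I$. If the claim holds for $l$, then $M_{l+1}\preceq16M_l$, and \eqref{eq:sigma} gives
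\[
\sigma^{l+1}_j\ge\tfrac14\|a_j\|_{M_l^{-1}}\ge\sigma^l_j/8 .
\]
This proves the claim. Consequently, for $l\ge1$,
\begin{align*}
\sum_j\frac{w_jH(\sigma^l_j)}{s_l}
&\le32\sum_j\frac{w_j\|a_j\|^2_{M_l^{-1}}}{s_l(1+\sigma^{l-1}_j)}\\
&=32\operatorname{tr}(I-M_l^{-1})\le32k .
\end{align*}
For $l=0$ the left side is at most $1/2$. The numbers
\[
\tau_j=w_j+\sum_{l=0}^L\frac{w_jH(\sigma^l_j)}{s_l}
\]
therefore have sum at most $32k(L+1)$.

\medskip\noindent\emph{Step 3: the sample.}
Let $\beta\ge1$ be a number of size $\tO(1)$, to be fixed in Step~6, and put $\pi_j=\min\{1,\beta\tau_j\}$. In one more pass, independently for each $j$, set $\tilde w_j=w_j/\pi_j$ with probability $\pi_j$, and $\tilde w_j=0$ otherwise. Since $\pi_j\ge w_j$, we always have $\tilde w_j\le1$. Let $Q=\{j:\pi_j<1\}$. Outside $Q$ we have $\tilde w_j=w_j$, and
\begin{equation}\label{eq:flat}
\tilde w_jH(\sigma^l_j)\le s_l/\beta\qquad(j\in Q,\ 0\le l\le L).
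\end{equation}
If more than $96\beta k(L+1)/\zeta$ reports are selected, the procedure gives up and returns the zero vector. By Markov's inequality this has probability at most $\zeta/3$.

The procedure stores only the matrices $B$, $\Pi$, $P_l$ and the selected reports. So the stated bounds on its resources hold for all random choices. It remains to prove \eqref{eq:sample}, with failure probability at most $\zeta/3$, for the independent weights before this truncation.

\medskip\noindent\emph{Step 4: nested partitions.}
Let $b_0$ be the first index with $s_{b_0}\le\xi$, and fix $0\le b\le b_0$. Then $s_b>\xi/2$, so $b<L$ and $ms_L\le s_b$. Let
\[
X_b=\{d\in\cald-\phi:\calh(d)\le s_b\}.
\]
This set contains $0$. The difference of any two of its points is a difference of distributions, so it has squared norm at most $2$.

If a vector $y$ satisfies $|u_j(y)|\le2\sigma^{l-1}_j$ for all $j$, then $1+|u_j(y)|\le2(1+\sigma^{l-1}_j)$, and therefore
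\begin{equation}\label{eq:ellipsoid}
\|y\|^2_{M_l}\le\|y\|^2+2\calh(y)/s_l .
\end{equation}

We construct nested partitions $\calp_b,\dots,\calp_L$ of $X_b$, with one representative in each cell. Write $d_l$ for the representative of the cell of $\calp_l$ that contains $d$. The partitions will satisfy
\begin{align}
|u_j(d-d_l)|&\le2\sigma^l_j\quad\text{for all $j$ and $d\in X_b$},\label{eq:cell}\\
\ln|\calp_l|&\le18\cdot2^{l-b}\ln(2m+1).\label{eq:count}
\end{align}

The partition $\calp_b$ has a single cell, represented by $0$. To check \eqref{eq:cell}, note that $|u_j(d)|\le2\sigma^0_j$ by the Cauchy--Schwarz inequality. If $|u_j(d)|\le2\sigma^{l-1}_j$ for all $j$, and $l\le b$, then \eqref{eq:ellipsoid} gives $\|d\|^2_{M_l}\le4$. By \eqref{eq:sigma}, $|u_j(d)|\le2\sigma^l_j$ for all $j$. Induction up to $l=b$ proves \eqref{eq:cell} for $\calp_b$.

Now let $l>b$ and suppose that $\calp_{l-1}$ is given. For $d\in X_b$ put $y=d-d_{l-1}$. By \eqref{eq:triangle}, $\calh(y)\le4s_b$. By \eqref{eq:ellipsoid},
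\[
\|y\|^2_{M_l}\le2+8\cdot2^{l-b}\le9\cdot2^{l-b}.
\]
As long as some $j$ has $|u_j(y)|>\sigma^l_j$, take the least such $j$ and replace $y$ by
\[
y-\operatorname{sign}(u_j(y))\,M_l^{-1}a_j/\sigma^l_j .
\]
By \eqref{eq:sigma}, each replacement decreases $\|y\|^2_{M_l}$ by more than $2-1=1$. So there are at most $9\cdot2^{l-b}$ replacements. Label $d$ by the list of indices and signs used, and split each cell of $\calp_{l-1}$ according to the labels. There are at most $(2m+1)^{9\cdot2^{l-b}}$ labels, which gives \eqref{eq:count} by induction. Two points $d,d'$ of a new cell have been translated by the same vector, so $|u_j(d-d')|\le2\sigma^l_j$ for all $j$. Thus \eqref{eq:cell} holds for any choice of representatives.

\medskip\noindent\emph{Step 5: chaining.}
For $\chi\in\{\hat h,H\}$ define
\begin{align*}
Z_\chi&=\sup_{d\in X_b}\Big|\sum_{j\in Q}(\tilde w_j-w_j)\chi(u_j(d))\Big|,\\
V&=\sup_{d\in X_b}\sum_j\tilde w_jH(u_j(d))\le s_b+Z_H .
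\end{align*}
These random variables are bounded. Let $F(d)$ be the vector with entries $\tilde w_j\chi(u_j(d))$ for $j\in Q$, and let $\varepsilon$ be a vector of independent uniform signs. The symmetrization inequality gives
\[
\E Z_\chi\le2\,\E\sup_{d\in X_b}|\ip\varepsilon{F(d)}| .
\]
Condition on $\tilde w$. Suppose that $d,d'\in X_b$ satisfy $|u_j(d-d')|\le2\sigma^l_j$ for all $j$. Then \eqref{eq:lip} and \eqref{eq:flat} give
\begin{equation}\label{eq:link}
\|F(d)-F(d')\|^2\le64K^2Vs_l/\beta .
\end{equation}
Since $F(d_b)=F(0)=0$, we can write
\[
F(d)=F(d)-F(d_L)+\sum_{l=b+1}^L\big(F(d_l)-F(d_{l-1})\big).
\]
The term with index $l$ takes at most $|\calp_l|$ values. It satisfies \eqref{eq:link} with $s_{l-1}=2^{b-l+1}s_b$ in place of $s_l$, because $d_l$ lies in the cell represented by $d_{l-1}$. For any $N$ vectors $v$ of norm at most $\rho$, the standard sub-Gaussian bound is $\E\max_v|\ip\varepsilon v|\le\rho\sqrt{2\ln(2N)}$. By \eqref{eq:count}, each index $l$ thus contributes
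\[
O\Big(K\sqrt{Vs_b\ln(2m+1)/\beta}\Big).
\]
The term $F(d)-F(d_L)$ contributes at most $8K\sqrt{Vs_b/\beta}$, by the Cauchy--Schwarz inequality, \eqref{eq:link} and $ms_L\le s_b$.

Summing and taking the expectation over $\tilde w$, we obtain
\begin{equation}\label{eq:self}
\E Z_\chi\le\kappa\,\E\sqrt{s_bV}\le\kappa\big(s_b+\tfrac12\E Z_H\big),
\end{equation}
where $\kappa=CK(L+1)\sqrt{\ln(2m+1)/\beta}$ and $C\ge1$ is an absolute constant. Suppose that $\kappa\le1$. Taking $\chi=H$ in \eqref{eq:self} gives $\E Z_H\le2s_b$. Taking $\chi=\hat h$ then gives $\E Z_{\hat h}\le2\kappa s_b$.

\medskip\noindent\emph{Step 6: all scales.}
Choose $\beta$ so that $\kappa=\zeta/(576(L+1))$. Since $K$, $L$ and $1/\zeta$ are $\tO(1)$, so is $\beta$. By Markov's inequality and a union bound, with probability at least $1-\zeta/3$ we have $Z_{\hat h}\le s_b/96$ for every $b\le b_0$.

Every $d\in\cald-\phi$ has $\calh(d)\le2kR^2=s_0$. Take the largest $b\le b_0$ with $d\in X_b$. If $b<b_0$ then $s_b<2\calh(d)$, and if $b=b_0$ then $s_b\le\xi$. In both cases $s_b/96\le(\calh(d)+\xi)/48$, which is \eqref{eq:sample}. The three failure probabilities, from Steps 1, 3 and 6, sum to at most $\zeta$. \qed

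\section{The algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm stops only when \eqref{eq:cert} holds, so its output is always a certified $\delta$-MLE. One trial of the outer loop calls \textsc{Sample} $TJ$ times, with fresh randomness each time. With probability at least $1-TJ\zeta=1/2$, inequality \eqref{eq:sample} holds in all these calls. In that event Proposition~\ref{prop:inner} supplies the hypothesis of Proposition~\ref{prop:outer}, and the trial passes the test. The expected number of trials is therefore at most $2$.

A trial stores the $T+1$ vectors $\theta^t$. From them, $c_j=q_j(r^{t-1}_j)^{\eta-1}$ is computed with $O(T)$ operations per nonzero entry of column $j$. At each step, one pass gives $\Phi(\phi)$ and $\sum_jw_ja_j$. After this pass, $w_j$ is available whenever report $j$ is read. Since $TJ=O(\ell^3)$, the bounds on passes, programs, operations and memory follow from Propositions~\ref{prop:sample} and~\ref{prop:inner}. Fact~\ref{fact:square} gives the total cost $\tO(\nnz(G)+k^{2.38})$.

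For the variant, take $\tilde w=w$, so that \eqref{eq:sample} holds trivially. With slack variables, the program in the proof of Proposition~\ref{prop:inner} has $k+\tO(m)$ variables confined to intervals and $\tO(m)$ equalities, and its data are polynomially bounded. Run the solver of Fact~\ref{fact:tall} independently $O(\log(1/\zeta))$ times. Project each answer onto $\cald$ and keep the one with the largest value of $\tilde f$. The step then succeeds with probability at least $1-\zeta$, at the cost $\tO(km+m^{2.5})$. The rest of the argument is unchanged.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:close}]
We have $q_j\ge1/n$ and $e^\delta-1\le2\delta=\gamma^2/n$. The first claim now follows from Proposition~\ref{prop:cert}. Let $\bar G$ be the scaled matrix. The numbers $(\hat\theta\bar G)_j$ and $(\theta^*\bar G)_j$ lie in $(0,1]$ and their logarithms differ by at most $\gamma$, so they differ by at most $\gamma$. Hence
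\[
\sigma\|\hat\theta-\theta^*\|\le\|(\hat\theta-\theta^*)\bar G\|\le\gamma\sqrt m.\qedhere
\]
\end{proof}

\section{The converse reduction}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $(B,b,c)$ be an instance of $\LP(N,\nu)$, and fix $v\in[-N,N]$. Consider nonnegative variables $y,y',z\in\mathbb R^N$ and $z_0\in\mathbb R$, subject to the $N'=2N+1$ equations
\begin{equation}\label{eq:system}
y+y'=\mathbf 1,\quad yB+z=b,\quad \ip cy-z_0=v .
\end{equation}
This system is solvable exactly when $v\le\mathrm{OPT}$. In any solution the variables sum to at most $N^2+4N\le W$, where $W=5N^2$. Add one more nonnegative variable to make the sum equal to $W$, and divide all variables by $W$. They then form a distribution $\theta$ on $k=3N+2$ secrets.

Since $\sum_x\theta_x=1$, we can absorb the right sides of \eqref{eq:system} into the coefficients. The vector of residuals of \eqref{eq:system} then equals $W\theta C$ for a matrix $C\in[-2,2]^{k\times N'}$. Define a mechanism with observables $(i,+)$ and $(i,-)$, for $1\le i\le N'$, by
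\[
A_{x,(i,\pm)}=\frac{1\pm C_{xi}/4}{2N'} .
\]
Its rows sum to $1$, and any two of its entries have ratio at most $3$. So it satisfies $(\ln3)$-local differential privacy. Let each observable be reported by exactly one user. Then
\[
\call(\theta)=-\ln(2N')+\frac1{2N'}\sum_i\ln\Big(1-\frac{(\theta C)_i^2}{16}\Big).
\]
If $v\le\mathrm{OPT}$, then $\call^*=-\ln(2N')$, and every $\delta$-MLE satisfies $\|\theta C\|^2\le32N'\delta$.

Put $\nu'=\nu/(4N)$ and $\delta=\nu'^2/(32N'W^2)$. Compute a $\delta$-MLE, and \emph{accept} $v$ if all the residuals in \eqref{eq:system} are at most $\nu'$ in magnitude. Every $v\le\mathrm{OPT}$ is accepted. When $v$ is accepted, clipping $y$ to $[0,1]^N$ changes each entry by at most $\nu'$. The clipped vector satisfies
\[
yB\le b+\tfrac\nu2\mathbf 1,\qquad\ip cy\ge v-\tfrac\nu2 .
\]

Now bisect the interval $[-N,N]$. The lower end is initially accepted, and the upper end is at least $\mathrm{OPT}$. Both properties persist if an accepted midpoint becomes the lower end and a rejected midpoint becomes the upper end. After $O(\log(N/\nu))$ steps the interval has length at most $\nu/2$. The vector obtained for its lower end then solves the instance.
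\end{proof}

\end{document}
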